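\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sq}{\textnormal{\textsc{sq}}}
\newcommand{\yrwr}{\textnormal{\textsc{yrwr}}}
\newcommand{\ryrwr}{\textnormal{\textsc{r-yrwr}}}
\newcommand{\gain}{\operatorname{gain}}

\title{Sharp and Exact Clone-Robustness in Generative AI Arenas}
\author{Claude}
\date{Autonomous unpublished manuscript}

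\begin{document}
\maketitle

\begin{abstract}
Generative AI arenas rank models from noisy pairwise votes, and a producer can profit from the noise by entering clones of a model. Hays, Li, Flanigan and Raghavan proposed the You-Rank-We-Rank (YRWR) mechanism as a remedy. They showed that boundedly many clones gain little when the number $m$ of models and the number $s$ of votes per pair are both large. We first determine this gain, in large arenas, up to universal constants. If qualities lie in a range of width $C$, the worst-case gain from $q$ clones for a producer with $k$ models is of order
\[
\min\bigl\{1,\ e^{C}q\sqrt{\log(2k)\log(2m)}\,/\,m\bigr\}\qquad\text{for every } s\ge1 .
\]
Thus one vote per pair already gives the best worst-case guarantee, and $o(m)$ clones can raise a win probability from nearly $0$ to nearly $1$. We then give a variant of YRWR that is \emph{exactly} cloneproof, for all numbers of models, votes and clones. When producers submit boundedly many models and qualities are bounded and do not concentrate near a point, it orders each pair of models as YRWR does with probability tending to one.
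\end{abstract}

\section{Introduction}

Public comparisons of generative models rely more and more on \emph{arenas}, where users vote between the outputs of two anonymous models and the platform fits a Bradley--Terry (BT) model to the votes \citep{chiang}. Leading models are close in quality, so sampling noise can decide which of them comes first. A producer may therefore want to submit several copies, or \emph{clones}, of one model. \citet{singh} observed that identical submissions can indeed land several places apart.

\citet{hays} formalized this incentive and proposed the You-Rank-We-Rank mechanism (\yrwr). Each producer lists its own models in order, and no model may score above one listed ahead of it. Their main result (their Theorem~4.1) is that submitting every model once is within $\varepsilon$ of optimal when the number $m$ of models and the number $s$ of votes per pair are large. The proof allows a bounded number of submissions per producer. It gives an error of order $m^{-1/2}+C_m s^{-1/2}$, where $C_m$ grows with $m$, so it needs $s$ to be large compared with $m$. Yet some of the arenas they study have at most $30$ votes per pair.

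This leaves two questions:
\begin{enumerate}
\item How much can clones gain under \yrwr, for a given number of models, votes and clones?
\item Can the gain be removed entirely without giving up accuracy?
\end{enumerate}

\textbf{Our approach and contributions.}
We work in the model of \citet{hays}. In place of a Gaussian approximation to the fitted scores, we use an exact identity for the effect of one extra opponent on the law of the ranking. Two models can trade places when the new votes arrive. The two directions of each trade cancel, except for a term controlled by the quality gap between the two models.

\textit{Determining the gain from clones under YRWR.}
Theorem~\ref{thm:upper} bounds the gain for every $s\ge1$, any number of clones and models per producer, and arbitrary qualities. In the regime of \citet{hays}, it improves the error from $O(m^{-1/2}+C_ms^{-1/2})$ to $O(\sqrt{\log m}/m)$. Theorem~\ref{thm:lower} gives a lower bound that matches in every parameter. The same tools show that the status quo mechanism rewards clones for every $s\ge1$ (Theorem~\ref{thm:sq}).

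\textit{Designing an exactly cloneproof mechanism.}
Theorem~\ref{thm:exact} achieves $\varepsilon=0$ with a variant in which a producer's extra models are not used to judge its close competitors. Proposition~\ref{prop:acc} bounds the cost in accuracy, which vanishes in large arenas with dispersed qualities.

\paragraph{Related work.}
The closest work is \citet{hays}, to whom the model, \yrwr\ and the terms ``lottery ticket effect'' and ``new competitor effect'' are due. We know of no later improvement to their bound. \citet{procaccia} study clones under heterogeneous preferences, and \citet{fleisig} show empirically that copies of unrelated models can move a BT ranking. \citet{hirota} shows that clone-invariant game-theoretic ratings can be unstable under sampling noise. Self-ranking as a way to correct noisy scores goes back to \citet{su}.

Our proofs adapt several known ideas. Exchanging the labels of two candidates is a classical device in ranking and selection \citep{bahadur,buhlmann}. Lemma~\ref{lem:anti} is a weighted analogue, for tournaments, of Nazarov's Gaussian inequality \citep{nazarov,cck}. Its proof follows the idea by which \citet{kane} bounded the sensitivity of intersections of halfspaces. Barring agents from decisions that concern them is the principle behind impartial selection and ranking \citep{alon,holzman,cembrano}. There, agents manipulate their votes. Here, they manipulate the set of candidates.

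\section{Setup}\label{sec:setup}

Producer $i$ owns $k_i$ distinct models. Throughout, $K$ and $c$ denote positive universal constants that may change from line to line, unless another dependence is stated.

\paragraph{Producer actions.}
Producer $i$ chooses a number $z_{ij}\ge0$ of copies of each of its models $j$, and an ordered list $\pi_i$ of everything it submits. The set of all submitted models is $\cM(z)$. For a submitted model $a$, the \emph{prefix} $P(a)$ consists of $a$ and the models that its producer lists ahead of $a$. A list is \emph{truthful} if quality is nonincreasing along it.

\paragraph{Pairwise voting.}
Model $a$ has quality $R_a\in\mathbb R$, shared by its clones. Each pair receives $s\ge1$ votes, and all votes are independent. A vote prefers $a$ to $b$ with probability $p_{a\succ b}=\Lambda(R_a-R_b)$, where $\Lambda(x)=1/(1+e^{-x})$. The number of such votes is $v_{a\succ b}$. We use the following condition only where we say so.

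\begin{assumption}\label{as:range}
Any two qualities differ by at most $C$.
\end{assumption}

\paragraph{Mechanisms.}
With equally many votes per pair, the BT maximum likelihood estimate orders models by their win counts $B_a=\sum_{b\ne a}v_{a\succ b}$ (see \citealp[Lemma~B.1]{hays}, after \citealp{sith}). We therefore define the mechanisms through win counts, which also covers samples where the estimate does not exist. To break ties at random, put
\[
X_a=B_a+U_a,\qquad U_a\ \text{independent and uniform on }(0,1).
\]
The \emph{status quo} mechanism \sq\ ranks models by $X_a$. The mechanism \yrwr\ ranks them by $\min_{b\in P(a)}X_b$, and follows $\pi_i$ among the models of producer $i$.

\paragraph{Utilities and leaderboards.}
A \emph{leaderboard} $L$ is a set of models, closed under cloning. Producer $i$ has weights $\nu_i(L)\ge0$ that sum to one. Its utility $u_i$ is the total weight of the leaderboards whose highest-ranked member it owns.

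Fix a producer $i$ and a profile $(z,\pi)$. Its \emph{one-copy counterpart} $(z',\pi')$ has $z'=(\1,z_{-i})$. The list $\pi_i'$ keeps the first-listed copy of each model, deletes the later copies, and appends the withheld models at the end. All other lists are unchanged. This is the comparison made by \citet{hays}. For a mechanism $\mathrm G$, define
\[
\gain_{\mathrm G}=\E_{(z,\pi)}[u_i]-\E_{(z',\pi')}[u_i].
\]
We write $k=k_i$, $m=|\cM(z')|$ and $q=\|z_i-\1\|_1$, so that $q$ counts clones and withheld models. We assume that $z_i\neq0$ and that some other producer submits a model, since otherwise there is nothing to gain. The \emph{core} $\cM_0=\cM(z)\cap\cM(z')$ consists of the first-listed copies of producer $i$ and all models of the other producers, whom we call \emph{rivals}.

\section{The Status Quo Mechanism}

\paragraph{The effects of clones.}
Under \sq, a clone may itself win (the lottery ticket effect). It also serves as one more opponent for every other model (the new competitor effect). Our main lemma, Lemma~\ref{lem:nce}, shows that the second effect is small however few votes there are. As a first application, we remove the condition on $s$ from Theorem~3.2 of \citet{hays}, using their notion of a competitive model.

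\begin{definition}
Model $j$ of producer $i$ is \emph{$(\varepsilon,\delta)$-competitive} at $z$ if there are leaderboards of total $\nu_i$-weight at least $\varepsilon$ on each of which, under \sq, model $j$ wins with probability at least $\delta$ and a rival wins with probability at least $\delta$.
\end{definition}

\begin{theorem}[Clone-nonrobustness for every $s$]\label{thm:sq}
Under Assumption~\ref{as:range}, there are $K_C$, depending only on $C$, and $m_0=m_0(C,\varepsilon,\delta)$ such that the following holds for all $s\ge1$. If $|\cM(z)|\ge m_0$ and $j$ is $(\varepsilon,\delta)$-competitive at $z$, then one more copy of $j$ raises its producer's expected utility under \sq\ by at least $\varepsilon e^{-K_C/\delta}$.
\end{theorem}

The proof is in Appendix~\ref{app:sq}.

\section{The You-Rank-We-Rank Mechanism}

\paragraph{Intuition: what can a clone still do?}
Under \yrwr\ a later copy never outranks the first, so there is no lottery ticket. However, a clone gives every model about $1/m$ more data, in relative terms, and more data favors stronger models. Models that contend for a leaderboard are within about $\sqrt{\log m}$ standard errors of each other. A clone therefore shifts their comparison by about $\sqrt{\log m}/m$ standard errors. The producer's score is a minimum of up to $k$ estimates, and on this scale its density is at most about $\sqrt{\log(2k)}$. The product of these two quantities is the correct gain per clone.

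\subsection{Sharp clone-robustness of YRWR}

Measure the information available about producer $i$ by
\[
\rho=\min_{a}\sum_{b\in\cM_0\setminus\{a\}}p_{a\succ b}\,p_{b\succ a},
\]
where $a$ ranges over the models of producer $i$ in the core.

\begin{theorem}[Approximate cloneproofness at the optimal rate]\label{thm:upper}
For all qualities, all $s\ge1$, every producer $i$ and every profile $(z,\pi)$,
\[
\gain_{\yrwr}\le K\,\frac{q\sqrt{\log(2k)\log(2m)}}{\rho}.
\]
In particular, under Assumption~\ref{as:range},
\[
\gain_{\yrwr}\le K\min\{1,g\},\qquad\text{where}\quad g=\frac{e^{C}q\sqrt{\log(2k)\log(2m)}}{m}.
\]
If ties between producers are instead broken by an arbitrary rule, the first bound holds with the extra term $K\sqrt{\log(2k)/(s\rho)}$.
\end{theorem}

For bounded $q$, $k$ and $C$, this gives Theorem~4.1 of \citet{hays} with no lower bound on $s$, under any tie-breaking rule. It also lets all three parameters grow. The next result shows that the rate $g$ cannot be improved.

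\begin{theorem}[Matching lower bound]\label{thm:lower}
There is a universal $m_0$ with the following property. Let $m\ge m_0$, $s\ge1$, $q\ge1$, $1\le k\le m/2$ and $2\le C\le\frac12\log m$. Then there is an instance with these parameters, satisfying Assumption~\ref{as:range} and with truthful lists, in which $q$ clones of one model yield
\[
\gain_{\yrwr}\ge c\min\{1,g\}.
\]
For every $\varepsilon>0$, the gain can be made at least $1-\varepsilon$ once $m$ and $g$ exceed a constant depending only on $\varepsilon$.
\end{theorem}

For fixed $C\geq 2$, the worst-case gain therefore vanishes if and only if $q=o\bigl(m/\sqrt{\log(2k)\log(2m)}\bigr)$. It does not decrease with $s$, because the worst instances have quality gaps that shrink with the noise. The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\subsection{An exactly cloneproof YRWR variant}

By Theorem~\ref{thm:lower}, exact cloneproofness requires a different mechanism. Call the first model on each nonempty list a \emph{flagship}. Cloning does not change the set of flagships, so scoring every model against flagships alone would remove the new competitor effect. It would also discard much of the data.

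We use the flagships to sort models into narrow bands. Inside a band, we use the flagships together with all models of producers that have no stake in that band. The remaining producers are \emph{recused}.

\begin{algo}[YRWR with recusal, \ryrwr]
Let $\cF$ be the set of flagships, $n=|\cF|$ and $w=(sn)^{-1/4}$. Set $v_{a\succ a}=s/2$, and draw $\zeta$ uniformly from $(0,1)$, independently of everything else.
\begin{enumerate}
\item Give model $a$ the coarse score $A_a=\frac1{sn}\sum_{f\in\cF}v_{a\succ f}$ and the band $\beta_a=\lfloor A_a/w+\zeta\rfloor$.
\item Let the jury $\cJ_\beta$ consist of $\cF$ and all models of the producers that have no model in band $\beta$.
\item Give $a$ the key $\bigl(\beta_a,\ \sum_{u\in\cJ_{\beta_a}}v_{a\succ u}+U_a\bigr)$. Keys are compared lexicographically.
\item Rank each model $a$ by the smallest key in $P(a)$, following $\pi_i$ among the models of producer $i$.
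\end{enumerate}
\end{algo}

Like \yrwr, this mechanism outputs one global ranking. It is not told the leaderboards or which models are clones.

\begin{theorem}[Exact cloneproofness]\label{thm:exact}
For all qualities, all $s\ge1$, every producer $i$ and every profile $(z,\pi)$, we have $\gain_{\ryrwr}\le0$.
\end{theorem}

The proof compares the two profiles for each fixed outcome of the votes. It does not use the BT model. It needs only that the law of the votes among core models does not depend on what else is submitted.

\subsection{Accuracy of the variant}

The noise level of \yrwr\ is $(sm)^{-1/2}$. Our last result shows that \ryrwr\ keeps this rate, and that for dispersed qualities it does not even lose a constant factor.

\begin{proposition}[Accuracy of \ryrwr]\label{prop:acc}
Suppose Assumption~\ref{as:range} holds, $m$ models are submitted, and no producer submits more than $\bar k$. Let $\varphi$ be the largest fraction of models whose qualities lie in one interval of length $(sm)^{-1/4}$. There is $K=K(C,\bar k)$ such that for all models $j\neq j'$:
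\begin{enumerate}
\item[(a)] If lists are truthful and $R_j>R_{j'}$, then \ryrwr\ ranks $j'$ above $j$ with probability at most $K/\bigl(\sqrt{sm}\,(R_j-R_{j'})\bigr)$.
\item[(b)] For any lists, \ryrwr\ and \yrwr, run on the same $v$ and $U$, order $j$ and $j'$ differently with probability at most $K\bigl(\varphi+(sm)^{-1/2}\bigr)^{1/4}$.
\end{enumerate}
\end{proposition}

We have $\varphi\to0$ whenever the empirical distribution of the qualities converges to a law without atoms. Part~(b) is uniform over pairs, so it covers those whose gap is at or below the noise level. Both results are proved in Appendix~\ref{app:add}.

\section{Discussion}

The clone-robustness of \yrwr\ is governed by the number of informative opponents that each model faces. Collecting more votes per pair does not improve the worst case. Recusal removes the incentive altogether.

We have not optimized constants, and Theorem~\ref{thm:lower} describes worst-case instances in large arenas. Like the guarantee of \citet{hays}, ours keep the order of a producer's distinct models fixed, so they do not say that truthful lists are optimal. We also do not know whether an exactly cloneproof mechanism can satisfy the conclusion of Proposition~\ref{prop:acc}(b) with a vanishing error when a constant fraction of the models have nearly equal quality.

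\appendix

\section{Preliminary Lemmata}\label{app:prelim}

We use the Berry--Esseen theorem and standard concentration inequalities \citep{blm}. Since $\Lambda'=\Lambda(1-\Lambda)$ and $|\Lambda''|\le\Lambda'$,
\begin{equation}\label{eq:logistic}
\tfrac14e^{-|x|}\le\Lambda'(x)\le\min\{\tfrac14,e^{-|x|}\},\qquad \Lambda'(y)\ge e^{-|x-y|}\Lambda'(x).
\end{equation}

In this appendix and the next, a set $M$ of at most $m$ models has $s$ votes on each pair. It then plays finitely many \emph{rounds}. In round $t$, an outside opponent of arbitrary quality $r_t$ meets each model of $M$ once. As far as $M$ is concerned, adding a model to the arena is the same as adding $s$ rounds. Let $B_a$ count all wins of $a\in M$, with mean $\mu_a$ and variance $\gamma_a$, and let $X=B+U$.

Fix $P\subset M$ with $1\le|P|\le k$, and a nonempty family $\cS$ of nonempty subsets of $M\setminus P$. For $x\in\mathbb R^M$ and $a\in P$, define
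\[
T(x)=\max_{S\in\cS}\min_{b\in S}x_b,\qquad
W(x)=\1\Bigl\{\min_{b\in P}x_b>T(x)\Bigr\},\qquad
H_a(x)=\min\Bigl\{T(x),\min_{b\in P\setminus\{a\}}x_b\Bigr\},
\]
with $\min\emptyset=\infty$. The function $H_a$ does not depend on $x_a$. It is nondecreasing, and $1$-Lipschitz in the sup norm. Put $D_a=X_a-H_a(X)$. Finally, fix $0<I\le\min_{a\in P}\gamma_a$ and set
\[
Y_a=\frac{|B_a-\mu_a|}{\max\{\gamma_a,I\}}\quad(a\in M),\qquad Y_P=\max_{a\in P}Y_a,\qquad G=\min\Bigl\{1,\ 2\max_{a\in M}Y_a\Bigr\}.
\]

\begin{lemma}[Tied models have close qualities]\label{lem:close}
\emph{(i)} If $a\in P$, $b\in M$ and $B_a=B_b$, then $1-e^{-|R_a-R_b|}\le G$.
\emph{(ii)} We have $\E G^2\le K\log(2m)/I$. If $I\ge\log(2k)$, then $\E Y_P^2\le K\log(2k)/I$.
\end{lemma}

\begin{proof}
(i) We have $\mu_a=\lambda(R_a)-s/2$, where
\begin{equation}\label{eq:lambda}
\lambda(r)=s\sum_{u\in M}\Lambda(r-R_u)+\sum_t\Lambda(r-r_t).
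\end{equation}
Also $\lambda'(R_a)\ge\gamma_a$, so $\lambda'(r)\ge\gamma_ae^{-|r-R_a|}$ by \eqref{eq:logistic}. The same holds for $b$. Integrating between $R_a$ and $R_b$ gives
\[
|\mu_a-\mu_b|\ge\max\{\gamma_a,\gamma_b\}\bigl(1-e^{-|R_a-R_b|}\bigr).
\]
Since $B_a=B_b$ and $\gamma_a\ge I$, the left side is at most $\max\{\gamma_a,\gamma_b\}(Y_a+Y_b)$.

(ii) Bernstein's inequality gives $\Pr(Y_a\ge y)\le2\exp(-I\min\{y^2,y\}/3)$ for every $a\in M$. Hence $\Pr(G\ge y)\le2m\,e^{-Iy^2/12}$ for $y\le1$, and $\Pr(Y_P\ge y)\le2k\exp(-I\min\{y^2,y\}/3)$. Integrating these tails gives the bound on $\E G^2$, as well as $\E Y_P^2\le K\log(2k)/I+K(\log(2k)/I)^2$.
\end{proof}

\section{New Competitor Effect Analysis}

\begin{lemma}[New competitor effect]\label{lem:nce}
Suppose $\sum_{b\in M\setminus\{a\}}p_{a\succ b}\,p_{b\succ a}\ge\rho>0$ for every $a\in P$.
\begin{enumerate}
\item[(i)] Adding $q$ models of arbitrary qualities changes $\E W(X)$ by at most $Kq\sqrt{\log(2k)\log(2m)}/\rho$.
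\item[(ii)] After any number of rounds, $\Pr\bigl(\min_{a\in P}B_a=T(B)\bigr)\le K\sqrt{\log(2k)/(s\rho)}$.
\end{enumerate}
\end{lemma}

We add one round at a time. Let $\xi\in\{0,1\}^M$ record the wins in the new round, and let $X(t)=X+t\xi$ for $0\le t\le1$. Say that $a$ \emph{overtakes} $b$ if $\xi_a=1$, $\xi_b=0$ and $0<X_b-X_a<1$. This happens at time $X_b-X_a$. Because $U$ has a density, almost surely two coordinates of $X(t)$ coincide only at an overtaking, and distinct overtakings happen at distinct times. So the ranking changes by one adjacent transposition at a time.

For a real function $f$ of the ranking, let $J_{ab}$ be the jump of $f(X(t))$ when $a$ overtakes $b$. Set $J_{ab}=0$ if $a$ does not overtake $b$. The proof rests on two lemmas.

\begin{lemma}[Overtaking identity]\label{lem:identity}
For every function $f$ of the ranking,
\[
\E f(X+\xi)-\E f(X)=\sum_{a,b:\ R_a>R_b}\bigl(1-e^{-(R_a-R_b)}\bigr)\,\E\bigl[J_{ab}\1\{B_a=B_b\}\bigr].
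\]
\end{lemma}

\begin{lemma}[Weighted anti-concentration]\label{lem:anti}
Suppose $I\ge16\log(2k)$. Let $F\in[0,1]$ be a function of the votes that changes by at most $\delta$ when one vote is reversed. Then
\[
\sum_{a\in P}\E\bigl[F\,\1\{|D_a|<1\}\bigr]\le4\,\E[(F+\delta)Y_P]+4\delta+\frac8I .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:nce}]
Take $I=s\rho$. Rounds only increase variances, so this choice is valid after any number of rounds. If $I<16\log(2k)$, both claims are trivial for large $K$; for (i) we may assume $k\le m$ and $q\geq1$, and then $\rho<16\sqrt{\log(2k)\log(2m)}$. So let $I\ge16\log(2k)$.

(i) Apply Lemma~\ref{lem:identity} to $f=W$. If $W(X(t))$ jumps at time $t$, then $\min_{b\in P}X_b(t)=T(X(t))$ by continuity. The left side is attained by some $a\in P$, and the right side by a model outside $P$. These are therefore the two models that trade places, and
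\[
X_a(t)-H_a(X(t))=0 .
\]
For fixed $a$, the function $t\mapsto X_a(t)-H_a(X(t))$ is monotone and $1$-Lipschitz. Indeed, $X_a(t)$ has constant slope $0$ or $1$, while $H_a(X(t))$ has slopes in $[0,1]$. Each zero is a coincidence of two coordinates, so there are finitely many zeros, and by monotonicity at most one. A zero in $(0,1)$ forces $|D_a|<1$. Hence $W(X(t))$ jumps at most $\sum_{a\in P}\1\{|D_a|<1\}$ times.

Every jump involves a model of $P$. By Lemma~\ref{lem:close}(i), each nonzero term in the identity therefore has weight at most $G$. Thus
\[
|\E W(X+\xi)-\E W(X)|\le\sum_{a\in P}\E\bigl[G\,\1\{|D_a|<1\}\bigr].
\]
Reversing a vote changes $G$ by at most $2/I$. By Lemma~\ref{lem:anti}, Cauchy--Schwarz and Lemma~\ref{lem:close}(ii), the right side is at most $K\sqrt{\log(2k)\log(2m)}/I$. Summing over the $qs$ rounds proves (i).

(ii) Suppose $\min_{b\in P}B_b=T(B)=\ell$, and let $a$ minimize $X$ over $P$. Then $X_a$ and $H_a(X)$ both lie in $(\ell,\ell+1)$, so $|D_a|<1$. Now apply Lemma~\ref{lem:anti} with $F=1$ and $\delta=0$, followed by Lemma~\ref{lem:close}(ii).
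\end{proof}

\subsection{Proof of Lemma~\ref{lem:identity}}

Almost surely, $f(X+\xi)-f(X)=\sum_{a\ne b}J_{ab}$. Consider a full record of the individual votes, including the new round. Its probability is a constant multiple of
\[
\exp\Bigl(\sum_{u\in M}R_u(B_u+\xi_u)-\sum_tr_tn_t\Bigr),
\]
where $n_t$ is the number of votes lost by the outside opponent in round $t$.

Fix $a\neq b$. Exchange the names $a$ and $b$ in the record, and exchange $U_a$ with $U_b$. This map is an involution that preserves every $n_t$. It multiplies the probability by
\[
\exp\bigl(-(R_a-R_b)(B_a+\xi_a-B_b-\xi_b)\bigr).
\]
It also exchanges the paths $X_a(\cdot)$ and $X_b(\cdot)$ and fixes all other paths. So it maps the event that $a$ overtakes $b$ onto the event that $b$ overtakes $a$, and it interchanges the rankings just before and just after the overtaking. The value of $J_{ba}$ at the image is therefore $-J_{ab}$.

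If $a$ overtakes $b$, then $B_b-B_a$ is an integer in $(-1,2)$. In that case $B_a+\xi_a-B_b-\xi_b=\1\{B_a=B_b\}$. It follows that
\[
\E J_{ab}+\E J_{ba}=\E\Bigl[J_{ab}\bigl(1-e^{-(R_a-R_b)\1\{B_a=B_b\}}\bigr)\Bigr].
\]
Summing over unordered pairs, labeled so that $R_a\ge R_b$, proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:anti}}

Fix $a\in P$ and $\ell\in\{-1,0\}$. Put $\chi=\1\{D_a<\ell\}$ and $f=(F+\delta)\chi$. For a vote $\omega$ involving $a$, let $y_\omega$ indicate that $a$ wins it, and let $p_\omega=\E y_\omega$. A superscript $0$ or $1$ means that $y_\omega$ is set to that value. By independence,
\[
\E[(p_\omega-y_\omega)f]=p_\omega(1-p_\omega)\,\E[f^0-f^1].
\]
Turning a win of $a$ into a loss lowers $X_a$ by one and does not lower $H_a(X)$. So $D_a^0\le D_a^1-1$. This gives $\chi^0-\chi^1\ge\1\{\ell\le D_a^1<\ell+1\}$ and $\chi^1\le\chi$. Hence
\[
f^0-f^1=(F^0+\delta)(\chi^0-\chi^1)+(F^0-F^1)\chi^1\ \ge\ F^1\1\{\ell\le D^1_a<\ell+1\}-\delta\chi .
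\]
For any bounded $Z$ we have $p_\omega\E Z^1=\E[y_\omega Z]$. Write $S_a=\sum_\omega(1-p_\omega)y_\omega$. Summing over the votes of $a$ gives
\[
\E\bigl[S_aF\,\1\{\ell\le D_a<\ell+1\}\bigr]\le\E\bigl[(\mu_a-B_a)(F+\delta)\chi\bigr]+\delta\gamma_a\E\chi .
\]
The events $\{D_a<\ell\}$, $a\in P$, are disjoint, because $D_a<0$ makes $a$ the strict minimizer of $X$ over $P$. Divide by $\gamma_a$, and sum over $a\in P$ and both values of $\ell$:
\[
\sum_{a\in P}\E\Bigl[\frac{S_a}{\gamma_a}F\,\1\{|D_a|<1\}\Bigr]\le2\,\E[(F+\delta)Y_P]+2\delta .
\]
Finally, $S_a$ is a sum of independent $[0,1]$-valued variables with mean $\gamma_a$. By Chernoff's bound, $\Pr(S_a<\gamma_a/2)\le e^{-I/8}$. These exceptional events contribute at most $ke^{-I/8}\le\frac12e^{-I/16}\le8/I$ to the sum in the lemma. \qed

\section{Proof of Theorem~\ref{thm:sq}}\label{app:sq}

Here let $M=\cM(z)$, $m=|M|$ and $N=sm$, and let $j'$ be the new copy. The outcome of a leaderboard cannot change unless it contains models of both $i$ and a rival. Fix such a leaderboard $L$. Let $P$ and $Q$ be the models of $i$ and of the rivals in $L\cap M$, and let $V=\max_{b\in Q}X_b$.

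\textbf{Step 1: the new competitor effect.}
The event $E_1=\{X_j>V\}$ has the form $\{W=1\}$. So does $E_2=\{V>\max_{a\in P}X_a\}$, after reversing all votes and replacing $(R,U)$ by $(-R,1-U)$. By Lemma~\ref{lem:nce}, adding $j'$ changes the probability of each by at most $\eta=Ke^C\log(2m)/m$, \emph{whatever the quality of $j'$}. So $i$ loses at most $\eta$ in win probability on $L$. If $j\in L$, it gains at least $\Pr(E)-\eta$, where $E=E_2\cap\{X_{j'}>V\}$.

\textbf{Step 2: the lottery ticket effect.}
Let $L$ be one of the leaderboards on which $j$ is competitive. Put $t=48e^{C+1}/\sqrt\delta$, and let $\Pr'$ be the law under which the quality of $j'$ is raised by $t/\sqrt N$. For large $m$ we have $t\le\sqrt N$ and $\eta\le\delta/4$. Step~1 then gives $\Pr'(E_1)\ge3\delta/4$ and $\Pr'(E_2)\ge3\delta/4$.

Only the $N$ votes of a given maximizer can lower $\max_{b\in Q}B_b$, each by at most one. By the Efron--Stein inequality, this maximum has variance at most $N$. Hence $X_j-V$ and $X_{j'}-V$ have standard deviation at most $3\sqrt N$. Chebyshev's inequality and the bound on $\Pr'(E_1)$ give $\E'[X_j-V]\ge-6\sqrt{N/\delta}$. By \eqref{eq:logistic} and \eqref{eq:lambda}, applied to $M\cup\{j'\}$,
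\[
\E'[X_{j'}-X_j]\ge\tfrac14e^{-C-1}t\sqrt N=12\sqrt{N/\delta}.
\]
A second use of Chebyshev's inequality gives $\Pr'(X_{j'}\le V)\le\delta/4$. So $\Pr'(E)\ge\delta/2$.

The two laws differ in $N$ votes. For each, $|p'-p|\le t/(4\sqrt N)$ and $p(1-p)\ge e^{-C}/4$. The likelihood ratio thus has second moment
\[
\prod\Bigl(1+\frac{(p'-p)^2}{p(1-p)}\Bigr)\le\exp(e^Ct^2/4).
\]
By Cauchy--Schwarz, $\Pr(E)\ge\frac14\delta^2\exp(-e^Ct^2/4)\ge2e^{-K_C/\delta}$ for a suitable $K_C$. The total gain is at least $2\varepsilon e^{-K_C/\delta}-\eta$, which proves the theorem for large $m$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

It suffices to treat one leaderboard $L$. We may assume that, under $z$, it contains a model of $i$ and a model of a rival. Let $a$ be the first member of $L$ on the list $\pi_i$. Since $L$ is closed under cloning, $a$ is a first-listed copy. It is also the first member of $L$ on $\pi_i'$.

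Take $M=\cM_0$. Let $P$ be the prefix of $a$ under $\pi'$, and let $\cS$ be the family of prefixes of rival models in $L$. Under $(z',\pi')$, producer $i$ wins $L$ if and only if $W(X)=1$. Under $(z,\pi)$, the prefix of $a$ contains $P$, so $i$ wins $L$ only if $W(X)=1$.

The arena $\cM(z)$ is the core plus the clones, and $\cM(z')$ is the core plus the withheld models. Together these number $q$. Comparing each arena with the core by Lemma~\ref{lem:nce}(i) gives the first bound.

Under Assumption~\ref{as:range}, $\rho\ge(m-q-1)e^{-C}/4$. This is at least $me^{-C}/8$ when $1\le q\le m/4$. When $q>m/4$ we have $g\ge c$, and the gain never exceeds one. When $q=0$ the gain is zero. This gives the second bound.

Under any other tie-breaking rule, the two statements about $W$ remain true outside the event $\{\min_{b\in P}B_b=T(B)\}$. Lemma~\ref{lem:nce}(ii) bounds its probability in both arenas. \qed

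\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We build a chain of arenas of size $m$ along which the win probability rises from near $0$ to near $1$. We then show that $q$ clones are worth at least $q$ steps of the chain. Fix $\alpha\ge3$. All asymptotics are as $m\to\infty$ with $\alpha$ fixed, uniformly in $s,q,k$ and $C$.

\textbf{Step 1: the instances.}
Let $d=\lfloor m^{1/10}\rfloor$, $k'=\min\{k,d\}$ and $h=m-k'-d$. There is a set $P$ of $k'$ models of quality $\Delta\in(0,1)$, with $\Delta$ chosen below, and a set $Q$ of $d$ models of quality $0$. The other $h$ models are \emph{bystanders}. Each is either \emph{strong}, of quality $\Delta$, or \emph{weak}, of quality $1-C$. Assumption~\ref{as:range} holds.

Producer $i$ owns $P$ and $k-k'$ bystanders, and lists them truthfully with $P$ first. Every other model has its own producer. Producer $i$ values only the leaderboard made up of $Q$ and the last-listed model of $P$. Its clones are copies of that model, listed directly after it. With or without clones, $i$ wins exactly when $\min_PX>\max_QX$.

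Let $p(x,y)$ be the probability of this event with $x$ strong and $y$ weak bystanders. Clones act as strong bystanders. So the instance with $j$ strong bystanders has gain $p(j+q,h-j)-p(j,h-j)$.

Apply Lemma~\ref{lem:identity} with $M=P\cup Q$. Every term has a model of $P$ overtaking a model of $Q$, and so is nonnegative. Hence $p$ is nondecreasing in both arguments. Writing $p_j=p(j,h-j)$, we obtain
\begin{equation}\label{eq:chain}
\text{gain in instance }j\ \ge\ p_{j+r}-p_j\qquad\text{for }0\le r\le\min\{q,h-j\}.
\end{equation}

\textbf{Step 2: the parameters.}
The maximum of $r$ independent standard normal variables has mean between $c\sqrt{\log r}$ and $\sqrt{2\log r}$, and variance at most $K/\log(2r)$ \citep{bt,blm}. Let $\Gamma$ be the sum of two independent such maxima, with $r=k'$ and $r=d$. Note that $\log(2k')\ge\frac1{10}\log(2k)$. So $\E\Gamma\asymp\sqrt{\log m}$, and $\Gamma$ has standard deviation at most $\omega=K/\sqrt{\log(2k)}$.

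Put $\kappa=\Lambda'(C-1)$. Then $\kappa<1/5$, $\kappa\asymp e^{-C}$ and $m\kappa\ge\sqrt m/2$. Define
\[
V_j=s\bigl(j/4+(h-j)\kappa\bigr),\qquad\theta_j=\Delta\sqrt{V_j}.
\]
Choose $\Delta$ so that $\theta_0=\E\Gamma-(\alpha+1)\omega$. Then $\theta_0\asymp\sqrt{\log m}$, $V_0\ge cs\sqrt m$ and $\Delta=O(m^{-1/4}\sqrt{\log m})$. Let
\[
y=2(\alpha+1)\omega/\theta_0=o(1),\qquad j_*=\lceil60\,m\kappa y\rceil .
\]
Since $m\kappa y\to\infty$, we have $j_*\le K\alpha q/g$. Also $j_*=o(m\kappa)$. So $2j_*\le h$, and $V_j=(1+o(1))V_0$ for $j\le2j_*$. For $j\ge j_*$,
\[
V_j/V_0\ge1+j/(20m\kappa)\ge1+3y\ge(1+y)^2,\qquad\text{and so}\qquad\theta_j\ge\E\Gamma+(\alpha+1)\omega .
\]

\textbf{Step 3: the two ends of the chain.}
Fix $j\le2j_*$. For $a\in P\cup Q$, let $Z_a$ be the standardized number of wins of $a$ against bystanders. The $Z_a$ are independent. By \eqref{eq:logistic}, each of these counts has variance $V_j(1+O(\Delta))$, and the mean for $P$ exceeds the mean for $Q$ by $\Delta V_j(1+O(\Delta))$.

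By the Berry--Esseen theorem, each $Z_a$ is within $O(m^{-1/4})$ of a standard normal in Kolmogorov distance. By independence, $\max_P(-Z_a)+\max_QZ_b$ is then within $O(dm^{-1/4})=o(1)$ of $\Gamma$. Also $\max_a|Z_a|\le\log m$ with probability $1-o(1)$.

Now consider the wins inside $P\cup Q$. Their means differ by $O(sd\Delta)$. By Hoeffding's inequality, with probability $1-o(1)$ they all lie within $\sqrt{sd}\log m$ of their means. After division by $\sqrt{V_j}$, these two errors are $O(m^{-2/5}\sqrt{\log m})$ and $O(m^{-1/5}\log m)$. Hence there is a number $\mu$ such that, with probability $1-o(1)$,
\[
\Bigl|\frac{X_a-\mu}{\sqrt{V_j}}-\theta_j\1\{a\in P\}-Z_a\Bigr|\le m^{-1/6}\qquad\text{for all }a\in P\cup Q .
\]
Since $2m^{-1/6}<\omega$ for large $m$, we get
\[
\Pr(\Gamma\le\theta_j-\omega)-o(1)\le p_j\le\Pr(\Gamma\le\theta_j+\omega)+o(1).
\]
By Chebyshev's inequality and Step~2, for large $m$,
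\begin{equation}\label{eq:ends}
p_j-p_0\ge1-3/\alpha^2\qquad\text{whenever }j_*\le j\le2j_* .
\end{equation}

\textbf{Step 4: conclusion.}
If $q\ge j_*$, then by \eqref{eq:chain} and \eqref{eq:ends} instance $0$ has gain at least $1-3/\alpha^2$. This case occurs whenever $g\ge K\alpha$, which proves the last claim of the theorem.

For the first claim, take $\alpha=3$. It remains to treat $q<j_*$. Let $r=\lceil j_*/q\rceil$, so that $j_*\le rq\le2j_*$ and $p_{rq}-p_0\ge1/2$. Some $j\in\{0,q,\dots,(r-1)q\}$ then satisfies
\[
p_{j+q}-p_j\ge\frac1{2r}\ge\frac{q}{4j_*}\ge cg .
\]
By \eqref{eq:chain}, instance $j$ has gain at least $cg$. \qed

\section{Additional proofs}\label{app:add}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Run the mechanism on $(z,\pi)$ and on $(z',\pi')$, with the same $\zeta$, and with the same votes and variables $U$ on the core. The flagships are the same in both runs and lie in the core. So every core model has the same band in both runs.

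Let $a$ be a core model of producer $i$, let $P$ be its prefix under $\pi'$, and let $\beta$ be the lowest band in $P$. In both runs $i$ has a model in band $\beta$. So $\cJ_\beta$ is the same subset of the core in both runs, and each core model in band $\beta$ has the same key in both. In particular, the smallest key $\kappa^*$ in $P$ is the same. Moreover, a rival model has a key below $\kappa^*$ in one run if and only if it does in the other: either it lies in band $\beta$, or its band decides the comparison.

Model $a$ is ranked by the key $\kappa^*$ under $\pi'$, and by a key no larger than $\kappa^*$ under $\pi$. If a rival model $b$ is ranked below $a$ under $(z,\pi)$, then some member of $P(b)$ has a key below $\kappa^*$. So $b$ is also ranked below $a$ under $(z',\pi')$. Taking $a$ to be the first member of $L$ on $\pi_i$ shows that every leaderboard $L$ won by $i$ under $(z,\pi)$ is also won under $(z',\pi')$.
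\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:acc}]
Here constants depend on $C$ and $\bar k$. Put $N=sm$ and $\psi=\varphi+N^{-1/2}$, so that $1/m\le\psi\le2$. Since $n\ge m/\bar k$, we have $w\asymp N^{-1/4}$.

We first compare the keys of two models $a\neq b$ with $\Delta=R_a-R_b\ge0$. For each model $u$, including $a$ and $b$, let $d_u=v_{a\succ u}-v_{b\succ u}$ and $e_u=d_u-\E d_u$. Then $\sum_ud_u=B_a-B_b$ and $cs\Delta\le\E d_u\le s\Delta$. The $e_u$ are independent except that $e_a=e_b$, and $\E(\sum_{u\in S}e_u)^2\le s|S|$ for every fixed set $S$. Let $\cE$ be the set of models outside the jury $\cJ_{\beta_a}$.

\textbf{Step 1: recusal discards little.} We claim that
\begin{equation}\label{eq:recusal}
\E|\cE|\le Km\psi,\qquad\E\Bigl|\sum_{u\in\cE}e_u\Bigr|\le K\sqrt{N\psi}.
\end{equation}
The size of $\cE$ is at most $\bar k$ times the number of $u$ with $|A_u-A_a|<w$. Each $A_u$ has variance at most $K/N$, and $|\E A_u-\E A_a|\ge c|R_u-R_a|$. So at most $K\varphi m$ models have $|\E A_u-\E A_a|\le2w$. By Chebyshev's inequality, each other model is counted with probability at most $K/(Nw^2)\le KN^{-1/2}$. This proves the first bound.

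The set $\cE$ may depend on the $e_u$, so we decouple them. Let $O$ be the set of models outside $\cF\cup\{a,b\}$. Define $A'_u$, $\beta'_u$ and $\cE'$ as before, but with every vote between $\{a,b\}$ and $O$ replaced by its mean. Then $\beta'_a=\beta_a$, and $\cE'$ is independent of $(e_u)_{u\in O}$. The argument above also gives $\E|\cE'|\le Km\psi$. Therefore
\[
\E\Bigl|\sum_{u\in\cE'\cap O}e_u\Bigr|\le\sqrt{s\,\E|\cE'|}\le K\sqrt{N\psi}.
\]
If $u\in\cE\triangle\cE'$, then some model $u'$ of the same producer has $\beta_{u'}\ne\beta'_{u'}$. Given the votes, this has probability at most $|A_{u'}-A'_{u'}|/w$ over $\zeta$. We have $\|A_{u'}-A'_{u'}\|_2\le\sqrt s/(sn)$ and $\|e_u\|_2\le\sqrt s$. By Cauchy--Schwarz,
\[
\E\sum_{u\in\cE\triangle\cE'}|e_u|\le\frac{m\bar k}{nw}\le KN^{1/4}\le K\sqrt{N\psi}.
\]
The terms $u\in\{a,b\}$ contribute at most $2\sqrt s\le2\sqrt{N\psi}$. This proves \eqref{eq:recusal}.

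\textbf{Step 2: separated models.}
Suppose $\Delta>0$ and the key of $a$ is below that of $b$. Then either $\sum_{u\in\cF}d_u<0$ or $\sum_{u\notin\cE}d_u<1$. Both sums include all of $\cF$, so the terms $\E d_u$ in each total at least $cN\Delta$. Hence
\[
1+\Bigl|\sum_{u\in\cF}e_u\Bigr|+\Bigl|\sum_ue_u\Bigr|+\Bigl|\sum_{u\in\cE}e_u\Bigr|\ge cN\Delta .
\]
The same inequality holds if $X_a<X_b$. By \eqref{eq:recusal} and Markov's inequality, it has probability at most $K/(\sqrt N\Delta)$.

\textbf{Step 3: all pairs.}
We show that the keys and $X$ order $a$ and $b$ differently with probability at most $K\psi^{1/4}$. Step~2 gives this when $\sqrt N\Delta\ge\psi^{-1/4}$. Otherwise,
\[
\Pr(\beta_a\ne\beta_b)\le\E|A_a-A_b|/w\le K\psi^{-1/4}N^{-1/4}\le K\psi^{1/4}.
\]
If $\beta_a=\beta_b$, the second entries of the keys differ by $X_a-X_b-\sum_{u\in\cE}d_u$. A disagreement then requires
\[
\Bigl|\sum_{u\in\cE}d_u\Bigr|\ge\sqrt N\psi^{1/4}\qquad\text{or}\qquad|X_a-X_b|\le\sqrt N\psi^{1/4}.
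\]
By \eqref{eq:recusal}, $\E|\sum_{u\in\cE}d_u|\le KN\Delta\psi+K\sqrt{N\psi}\le K\sqrt{N\psi}$. So the first event has probability at most $K\psi^{1/4}$. The same bound holds for the second by the Berry--Esseen theorem, since $B_a-B_b$ is a sum of independent bounded variables with total variance at least $cN$.

\textbf{Step 4: the lists.}
If $j$ and $j'$ have the same producer, both mechanisms follow its list and there is nothing to prove. Otherwise their order, under either mechanism, is the same function of the at most $\bar k^2$ comparisons between $P(j)$ and $P(j')$. Step~3 and a union bound give~(b). If \ryrwr\ ranks $j'$ above $j$, then some $a\in P(j)$ has a key below that of $j'$. For truthful lists $R_a\ge R_j$, so Step~2 and a union bound give~(a).
\end{proof}

\end{document}
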